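# A Three-Halves Law for the Worst-Case Sampling Margin of Several Smooth Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data barrier functions protect a learned controller when the barrier inequality is feasible with a margin proportional to the sampling period $\Delta t$. We determine how far this margin can be reduced. The setting is a perturbed control-affine system with a compact convex input set and $p\ge2$ barrier inequalities that have Lipschitz state gradients and a linear gain $\alpha$. For small $\Delta t$, a margin of order $\sqrt{\alpha\ln p}\,\Delta t^{3/2}$ suffices once the corners of the safe set are slightly rounded. The controller solves a convex program, and only near the boundary. With the margin measured against the exact worst-case disturbance, this order is optimal: on some plants, a margin smaller by an absolute factor lets no sampled-data controller keep any initial state safe. We also find the order of the narrowest worst-case tracking corridor, at every relative degree, for smooth planar outputs that the disturbance reaches only through the state.

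## I. Introduction

A learned control policy is cheap to evaluate, but needs supervision when constraints are hard. Shaw Cortez, Drgoňa, Tuor, Halappanavar and Vrabie [1] supervise differentiable predictive control (DPC) with a sampled-data barrier function that acts only in an annulus around the boundary of the safe set. Their guarantee requires the barrier inequality to be feasible with a margin $\bar\nu\Delta t$. They identify this term as an obstacle to tight corridors around a reference, since the sampling period is usually fixed.

First-order margins also appear in [2], [3] and, recently, for matrix barrier functions [4]. Breeden, Garg and Panagou [5] halve the constant and reduce the excluded boundary layer to second order, but their margin in the inequality is still linear in $\Delta t$. Conditions on the sampled flow [6] assume feasibility in discrete time, so they do not say how much continuous-time margin is needed. In sliding-mode control, optimal tracking accuracies of integer order are known when input authority is ample [7], [8].

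We show that the linear margin can be improved for smooth data, and we find the limit of the improvement.

1. For $p\ge2$ smooth barriers and small $\Delta t$, a margin of order $\sqrt{\alpha\ln p}\,\Delta t^{3/2}$ keeps the safe set, with rounded corners, invariant (Theorem 1). As in [1], the learned policy is left alone outside a layer of width $O(\Delta t)$.
2. When the disturbance term is exact, this margin is optimal in the worst case up to an absolute factor. The lower bound allows any initial state, any memory and any input waveform between samples (Theorem 3).
3. Consider a smooth output of relative degree $\ell$ whose first $\ell$ derivatives do not contain the disturbance. For small $\Delta t$ we bound the corridor radius in terms of the spare input authority, and planar examples match the bound (Theorems 2 and 4). It ranges from order $\Delta t^{\ell+1}$ with ample authority to order $\Delta t^{3/2}$ with none.

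The exponent has a simple explanation. Each sampling interval adds an unpredictable error of order $\Delta t^2$ to the barriers, and the system remembers about $1/(\alpha\Delta t)$ intervals. A first-order margin pays for the sum of these errors. The best controller pays only for the square root of the sum of their squares.

The tools come from repeated games. Acting against the current deficit by means of the minimax theorem is Blackwell's idea [9], and its relation to viability is studied in [10]. The norm potential with exponent $2\ln p$ and lower bounds by random signs are standard in prediction with expert advice [11]. Our division of time into blocks follows [12]. What is new here is the reduction of sampled-data safety to such a game with payoffs of size $O(\Delta t)$, and the plants showing that the reduction loses only a constant.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_s$ for the $s$-norm and $(\cdot)_+$ for the componentwise positive part. The sampling times are $t_k=k\Delta t$, and $x_k=x(t_k)$. The operator $D$ is $d/dt$. For $s\ge2$, $\lambda_s(y)$ is the gradient of $\|\cdot\|_s$ at $y\neq0$, and $\lambda_s(0)=0$. Its dual norm is at most one.

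## II. Background

Consider
$$\dot x=f(x)+g(x)u+w,\qquad u\in\mathcal U,\quad w\in\mathcal W. \tag{1}$$
Here $f,g$ are locally Lipschitz, $\mathcal U$ is compact and convex, $\mathcal W$ is compact, and $w$ is piecewise continuous. Time may be included as a state coordinate, which covers moving safe sets. A *sampled-data controller* is any rule that uses $x_0,\dots,x_k$ to choose a measurable input $[t_k,t_{k+1})\to\mathcal U$. The controllers we construct use only $x_k$ and a zero-order hold.

Let $\mathcal X$ be a closed convex set containing the safe set $\mathcal C$.

**Assumption 1.** The right-hand side of (1) has norm at most $\eta$ on $\mathcal X\times\mathcal U\times\mathcal W$. No solution starting in $\mathcal C$ leaves $\mathcal X$ within time $\Delta t$.

The second part holds if $\mathcal X$ is invariant or contains the $\eta\Delta t$-neighborhood of $\mathcal C$. Put
$$r=\eta\Delta t,\qquad \mathcal B(x)=\{x'\in\mathcal X:\|x'-x\|\le r\}.$$
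If $x_k\in\mathcal C$, then $x(t)\in\mathcal B(x_k)$ on $[t_k,t_{k+1}]$.

Let $h_1,\dots,h_p$ be continuously differentiable and $\bar h_x$-Lipschitz on $\mathcal X$. Set $\bar h=\bar h_xr$ and $\mathcal C=\{x\in\mathcal X:\min_ih_i(x)\ge0\}$. For $\alpha>0$ define
$$\phi_i(x,u)=\nabla h_i(x)^\top\big(f(x)+g(x)u\big)+\alpha h_i(x)-\Omega_i(x),$$
where $\Omega_i(x)\ge\max_{w\in\mathcal W}(-\nabla h_i(x)^\top w)$. We call $\Omega_i$ *exact* if equality holds. The choice in [1] is the constant $\bar h_x\max_{\mathcal W}\|w\|$. Along solutions,
$$\dot h_i\ge-\alpha h_i+\phi_i(x,u). \tag{2}$$

The following is the annulus condition of [1], [13], written for several barriers.

**Definition 1.** Let $a,b>0$. The barriers have *margin* $\mu$ if, at every $x\in\mathcal X$ with $\min_ih_i(x)\in[-b,a]$, some $u\in\mathcal U$ satisfies $\phi_i(x,u)\ge\mu$ for all $i$ with $h_i(x)\le a$.

Suppose that each $\phi_i$ is $L$-Lipschitz in $x$ and that $a\ge\bar h$. The argument of [1] then shows that $\mathcal C$ can be kept invariant when
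$$\mu\ge L\eta\Delta t. \tag{3}$$
Indeed, holding the input of Definition 1 keeps $\phi_i\ge0$ for the barriers with $h_i(x_k)\le a$, and the others cannot reach zero before the next sample. The product $L\eta$ corresponds to $\bar\nu$ in [1].

This argument protects every inequality at every instant. To go below (3), we must let some inequalities fail briefly.

## III. A Weighted Sampled-Data Barrier Condition

We use one more derivative than [1]. Section V shows that a Lipschitz bound alone is not enough.

**Property 1.** Fix a norm $|\cdot|$ on $\mathbb R^q$ and constants $L>0$, $M\ge0$. The map $\Phi:\mathcal X\times\mathcal U\to\mathbb R^q$ and its state Jacobian $J$ are affine in $u$, and for all $x,x'\in\mathcal X$ and $u\in\mathcal U$,
$$|\Phi(x',u)-\Phi(x,u)|\le L\|x'-x\|,$$
$$|\Phi(x',u)-\Phi(x,u)-J(x,u)(x'-x)|\le\tfrac M2\|x'-x\|^2.$$

The first lemma gives one constant input whose error is of first order in norm and of second order in a prescribed direction $\lambda$. Let $|\cdot|_*$ be the dual norm.

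**Lemma 1.** *Let $\Phi$ have Property 1, let $\mathcal V\subset\mathbb R^q$ be closed and convex, and let $x\in\mathcal X$. Suppose that $\Phi(x',\mathcal U)$ meets $\mathcal V$ for every $x'\in\mathcal B(x)$. Then for every $\lambda\in\mathbb R^q$ there is $(u,v)\in\mathcal U\times\mathcal V$ with*
$$|\Phi(x,u)-v|\le Lr, \tag{4}$$
$$\max_{x'\in\mathcal B(x)}\lambda^\top\big(\Phi(x,u)-v+J(x,u)(x'-x)\big)\le\tfrac12|\lambda|_*Mr^2. \tag{5}$$
*Every such pair satisfies, for all $x'\in\mathcal B(x)$,*
$$|\Phi(x',u)-v|\le2Lr,\qquad\lambda^\top(\Phi(x',u)-v)\le|\lambda|_*Mr^2. \tag{6}$$

*Proof.* The pairs in $\mathcal U\times\mathcal V$ that satisfy (4) form a compact convex set $\mathcal Z$. Let $P(u,v;x')$ be the expression maximized in (5). It is affine in $(u,v)$ and affine in $x'$.

Given $x'\in\mathcal B(x)$, choose $u'$ with $v':=\Phi(x',u')\in\mathcal V$. Property 1 gives $(u',v')\in\mathcal Z$ and $P(u',v';x')\le\frac12|\lambda|_*Mr^2$. Hence $\max_{\mathcal B(x)}\min_{\mathcal Z}P\le\frac12|\lambda|_*Mr^2$.

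For a separately affine function on a product of finite-dimensional compact convex sets, the minimax theorem allows the two operations to be exchanged. This proves (5). Property 1 then turns (4) and (5) into (6). ∎

The second lemma is a discounted form of Blackwell's estimate that also holds between samples.

**Lemma 2.** *Let $s\ge2$, $\beta>0$ and $\sigma,\epsilon\ge0$, and let*
$$m\ge\epsilon+\sigma\sqrt{(s-1)\beta\Delta t/2}. \tag{7}$$
*Suppose that $\dot y=-\beta y+\psi$ on $[0,t']\subset[0,\Delta t]$, with*
$$\|y(0)\|_s\le m/\beta,\qquad\|\psi(t)\|_s\le\sigma,\qquad\lambda_s(y(0))^\top\psi(t)\le\epsilon.$$
*Then $\|y(t)\|_s\le m/\beta$ on $[0,t']$.*

*Proof.* At $y\ne0$, the second derivative of $\frac12\|\cdot\|_s^2$ in the direction $z$ is at most $(s-1)\|y\|_s^{2-s}\sum_i|y_i|^{s-2}z_i^2$. By Hölder's inequality, this is at most $(s-1)\|z\|_s^2$. Hence
$$\|y+z\|_s^2\le\|y\|_s^2+2\|y\|_s\lambda_s(y)^\top z+(s-1)\|z\|_s^2.$$
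Put $\theta=1-\exp(-\beta t)$. Then $\beta y(t)=(1-\theta)\beta y(0)+\theta\bar\psi$, where $\bar\psi$ is a weighted average of $\psi$. Therefore
$$\begin{aligned}\|\beta y(t)\|_s^2&\le(1-\theta)^2m^2+2\theta(1-\theta)m\epsilon+(s-1)\theta^2\sigma^2\\&\le m^2-\theta(2-\theta)\Big[m(m-\epsilon)-(s-1)\sigma^2\frac{\theta}{2-\theta}\Big].\end{aligned}$$
We have $\theta/(2-\theta)=\tanh(\beta t/2)\le\beta\Delta t/2$ and $m(m-\epsilon)\ge(m-\epsilon)^2$. So the bracket is nonnegative by (7). ∎

## IV. Safe Control with a Reduced Margin

### A. Supervising a Learned Policy

Let $\pi:\mathcal X\to\mathcal U$ be any policy, for example one trained by DPC. For $p\ge2$ define
$$\mu_0=4L\eta\sqrt{\alpha\ln p}\;\Delta t^{3/2}+2M\eta^2\Delta t^2. \tag{8}$$
Put $\delta=\mu_0/\alpha$ and $s=\max\{2,2\ln p\}$, and define
$$y(x)=(\delta\mathbf 1-h(x))_+,\qquad\mathcal S=\{x\in\mathcal X:\|y(x)\|_s\le\delta\}.$$
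The set $\mathcal S$ is $\mathcal C$ with rounded corners. It lies in $\mathcal C$, and it contains every point of $\mathcal C$ at which at most one barrier is below $\delta$.

At time $t_k$ let $I=\{i:h_i(x_k)\le\delta+\bar h\}$. If $I$ is empty, hold $u_k=\pi(x_k)$. Otherwise set $\Phi=(\mu_0-\phi_i)_{i\in I}$ and $\lambda=\lambda_s(y_I(x_k))$, and hold the input that solves
$$\min_{u\in\mathcal U,\ v\le0}\ \|u-\pi(x_k)\|^2\quad\text{subject to (4), (5) at }x=x_k, \tag{9}$$
with $|\cdot|=\|\cdot\|_\infty$.

This program is convex. If $\mathcal B(x_k)$ is a full ball, the left side of (5) equals $\lambda^\top(\Phi(x_k,u)-v)+r\|J(x_k,u)^\top\lambda\|$. For polyhedral $\mathcal U$, (9) is then a quadratic program with one added second-order cone constraint.

**Theorem 1.** *Let $p\ge2$, let Assumption 1 hold, and let $(\phi_1,\dots,\phi_p)$ have Property 1 for $\|\cdot\|_\infty$. Suppose that the barriers have margin $\mu_0$, with $a\ge\delta+2\bar h$ and $b\ge\bar h$. If $x(0)\in\mathcal S$, then for every disturbance, (9) is feasible whenever it is invoked, and $x(t)\in\mathcal S\subset\mathcal C$ for all $t\ge0$.*

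*Proof.* By induction, it is enough to treat one interval $[t_k,t_{k+1}]$ with $x_k\in\mathcal S$. For $i\notin I$ we have $h_i(x(t))\ge\delta$, so $y_i(x(t))=0$ throughout the interval. This settles the case $I=\emptyset$.

Suppose that $I\neq\emptyset$, and let $x'\in\mathcal B(x_k)$. All barriers are at least $-\bar h\ge-b$ at $x'$, and those in $I$ are at most $\delta+2\bar h\le a$. Definition 1 therefore gives an input with $\Phi(x',u)\le0$. Lemma 1, with $\mathcal V$ the nonpositive orthant, shows that (9) is feasible.

Let $(u_k,v)$ solve (9), and put $\psi(t)=\Phi(x(t),u_k)-v$. Since $p^{1/s}\le\exp(1/2)<2$, we have $\|\lambda\|_1\le2$ and $\|\psi\|_s\le2\|\psi\|_\infty$. So (6) gives
$$\|\psi\|_s\le4Lr,\qquad\lambda^\top\psi\le2Mr^2.$$
Let $\tilde y$ solve $\dot{\tilde y}=-\alpha\tilde y+\psi$ with $\tilde y(t_k)=y_I(x_k)$. Because $s-1\le2\ln p$, condition (7) holds with $\beta=\alpha$ and $m=\mu_0$. Lemma 2 yields $\|\tilde y(t)\|_s\le\delta$.

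Finally, (2) and $v\le0$ give, for $i\in I$,
$$D(\delta-h_i)\le-\alpha(\delta-h_i)+\mu_0-\phi_i\le-\alpha(\delta-h_i)+\psi_i.$$
Since $\delta-h_i\le\tilde y_i$ at $t_k$, the same holds on the whole interval. Thus $y_i(x(t))\le|\tilde y_i(t)|$ for $i\in I$, and $\|y(x(t))\|_s\le\delta$. ∎

For a single barrier, Lemma 1 with $\lambda=1$ shows that the margin $M\eta^2\Delta t^2$ is enough. The first term of (8) is therefore the cost of corners.

### B. Tight Corridors

We now ask how closely a reference can be followed. Let $e(x)\in\mathbb R^q$ be a tracking error.

**Assumption 2.** Along all solutions, $e,De,\dots,D^{\ell-1}e$ are continuously differentiable functions of the state, and
$$(D+\alpha)^\ell e=\Phi(x,u).$$
The map $\Phi$ has Property 1 for the Euclidean norm. For every $x\in\mathcal X$, the set $\Phi(x,\mathcal U)$ contains the closed ball of radius $\gamma\ge0$ about the origin.

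The disturbance thus acts on $e$ only through the state. Stable error dynamics are feasible at every state, and $\gamma$ is the authority left over. Define
$$T=\max\Big\{\Delta t,\ \min\Big\{\frac1\alpha,\ \frac{L^2\eta^2\Delta t^3}{\gamma^2}\Big\}\Big\},\qquad\rho_*=L\eta\,\Delta t^{3/2}\,T^{\ell-1/2}, \tag{10}$$
where division by zero gives $\infty$. For $\alpha\Delta t\le1$ there are three regimes:

| Spare authority | $\rho_*$ |
|---|---|
| $\gamma\le L\eta\sqrt\alpha\,\Delta t^{3/2}$ | $L\eta\,\alpha^{1/2-\ell}\Delta t^{3/2}$ |
| $L\eta\sqrt\alpha\,\Delta t^{3/2}\le\gamma\le L\eta\Delta t$ | $(L\eta)^{2\ell}\Delta t^{3\ell}/\gamma^{2\ell-1}$ |
| $\gamma\ge L\eta\Delta t$ | $L\eta\,\Delta t^{\ell+1}$ |

The last row has the integer order familiar from sliding-mode control; compare [8] for $\ell=2$.

To describe the invariant set, put
$$c=(6\cdot2^\ell)^{-2},\qquad\beta=\max\{\alpha,c/T\},\qquad\kappa=Lr\sqrt{\beta\Delta t}.$$
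Let $y_j=(D+\beta)^je$ and $\Gamma(x)=\max_{0\le j<\ell}\beta^{\ell-j}\|y_j\|$, and set $\mathcal T=\{x\in\mathcal X:\Gamma(x)\le5\kappa\}$. This set contains every state with $e=De=\dots=D^{\ell-1}e=0$.

**Theorem 2.** *Let Assumption 2 hold, and let Assumption 1 hold with $\mathcal T$ in place of $\mathcal C$. Suppose that $\alpha\Delta t\le c$ and $M\eta\sqrt{\Delta t}\le L\sqrt\alpha$. Then a zero-order-hold state feedback keeps $\mathcal T$ invariant for every disturbance. On $\mathcal T$ we have $\|e\|\le5c^{1/2-\ell}\rho_*$.*

*Proof.* The last claim follows from $\|e\|\le5\kappa\beta^{-\ell}$ and $\beta\ge c/T$.

Since $\beta\Delta t\le c$, we have $6\cdot2^\ell\kappa\le Lr$. The hypothesis on $M$ gives $Mr^2\le\kappa$. Expanding $(D+\alpha)^\ell$ in powers of $D+\beta$ gives
$$\Phi=y_\ell+Q(x),\qquad Q=\sum_{j<\ell}\binom\ell j(\alpha-\beta)^{\ell-j}y_j,\qquad\|Q\|\le2^\ell\Gamma.$$

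Let $x_k\in\mathcal T$. We first check that $\|Q(x_k)\|\le\gamma$. If $\beta=\alpha$, then $Q=0$. Otherwise $T=c/\beta<1/\alpha$, so $T\ge L^2\eta^2\Delta t^3/\gamma^2$ by (10). Then $\kappa\le\sqrt c\,\gamma$ and $\|Q(x_k)\|\le5\cdot2^\ell\kappa\le\gamma$.

Lemma 1 therefore applies with $\mathcal V=\{Q(x_k)\}$ and $\lambda=\lambda_2(y_{\ell-1}(x_k))$. Hold the input $u_k$ that it provides. With $R(t)=Q(x(t))-Q(x_k)$,
$$y_\ell=\big(\Phi(x(t),u_k)-Q(x_k)\big)-R(t). \tag{11}$$

Let $[t_k,t']$ be the largest initial part of the sampling interval on which $\Gamma\le10\kappa$. On it, $\Gamma\le Lr$, and (6) and (11) give $\|y_\ell\|\le2Lr+15\cdot2^\ell\kappa\le5Lr$. From $\dot y_j=y_{j+1}-\beta y_j$ we obtain $\beta^{\ell-j}\|\dot y_j\|\le6\beta Lr$ for $j<\ell$. Hence
$$\|R(t)\|\le6\cdot2^\ell\beta\Delta t\,Lr=6\cdot2^\ell\sqrt{\beta\Delta t}\,\kappa\le\kappa.$$
Using (6) and (11) again gives $\|y_\ell\|\le3Lr$ and $\lambda^\top y_\ell\le2\kappa$.

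Now apply Lemma 2 to $\dot y_{\ell-1}=-\beta y_{\ell-1}+y_\ell$, with $s=2$ and $m=5\kappa\ge2\kappa+3\kappa/\sqrt2$. It gives $\beta\|y_{\ell-1}\|\le5\kappa$. Variation of constants in $\dot y_j=-\beta y_j+y_{j+1}$ then gives $\beta^{\ell-j}\|y_j\|\le5\kappa$ for $j=\ell-2,\dots,0$ in turn. So $\Gamma\le5\kappa$ on $[t_k,t']$, and continuity forces $t'=t_{k+1}$. ∎

## V. Worst-Case Examples

### A. A Disturbance That Acts Between Samples

Every plant in this section contains a real or complex coordinate
$$\dot\xi=-\xi/\tau+w,\qquad|w|\le\bar w:=\eta/3, \tag{12}$$
with $\tau\ge\Delta t$. The set $|\xi|\le\bar w\tau$ is invariant, and $|\dot\xi|\le2\bar w$ on it.

The remaining variables $z$ stay in a compact convex invariant set. We take the state to be $(\xi,\bar wt,\varepsilon z)$, with $\varepsilon>0$ so small that $\|\varepsilon\dot z\|\le\bar w$. Assumption 1 then holds on the corresponding product set $\mathcal X$.

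Fix a sampled-data controller and an initial state. The disturbance first drives $\xi$ to zero, which takes finite time, and keeps it there until a sampling time. From then on it produces
$$\xi(t)=\omega_k\Lambda(t)\ \text{ on }[t_k,t_{k+1}],\qquad\Lambda(t)=\tfrac{\bar w}2\operatorname{dist}(t,\Delta t\,\mathbb Z), \tag{13}$$
where the $\omega_k$ are independent random numbers of modulus one and mean zero. Every realization is admissible, because $|w|\le\bar w/2+\bar w\Delta t/(4\tau)\le\bar w$.

We will use two facts. The mean of $\Lambda$ over a period is $\bar w\Delta t/8$. Also, the input on $[t_k,t_{k+1})$ depends only on the $\omega_i$ with $i<k$.

### B. The Margin Cannot Be Reduced Further

**Theorem 3.** *Let $p\ge2$, $\alpha,L,\eta>0$ and $\mu\ge0$. There is a plant, independent of $\Delta t$, with a scalar input, a scalar disturbance and $p$ affine barriers, such that:*

*a) Assumption 1 holds. With exact $\Omega_i$, the barriers have margin $\mu$ for all $a,b$, and $(\phi_i)$ has Property 1 for $\|\cdot\|_\infty$ with constants $L$ and $M=18L\alpha\log_2p/\eta$.*

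*b) Suppose that $\alpha\Delta t\log_2p\le1/8$ and*
$$\mu<\tfrac1{6000}L\eta\sqrt{\alpha\ln p}\;\Delta t^{3/2}. \tag{14}$$
*Then for every sampled-data controller and every initial state in $\mathcal C$, some disturbance drives the state out of $\mathcal C$.*

*Proof.* a) Put $d=\lfloor\log_2p\rfloor$, $\tau=1/(\alpha d)$ and $G=L/4$. For $j=1,\dots,d$, let $\chi_j(t)=\sin^2(\pi t/\tau)$ when $\lfloor t/\tau\rfloor\equiv j\pmod d$, and let $\chi_j(t)=0$ otherwise. Take (12) with real $\xi$, together with
$$\dot z_0=-\alpha z_0+\mu+Gu\xi,\qquad\dot z_j=-\alpha z_j+G\chi_j(t)\xi,\qquad|u|\le1.$$
The box $\|z\|_\infty\le(\mu+G\bar w\tau)/\alpha$ is invariant.

The barriers are $h_\varsigma=z_0+\sum_{j\ge1}\varsigma_jz_j$ for $\varsigma\in\{-1,1\}^d$, with repetitions if $p>2^d$. Thus $\mathcal C$ is given by $z_0\ge\sum_{j\ge1}|z_j|$. The exact disturbance terms vanish, and
$$\phi_\varsigma=\mu+G\big(u+\chi_\varsigma(t)\big)\xi,\qquad\chi_\varsigma=\sum_j\varsigma_j\chi_j.$$
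Since $|\chi_\varsigma|\le1$, the input $u=\operatorname{sgn}\xi$ gives $\phi_\varsigma\ge\mu$ for all $\varsigma$.

The derivative of $\chi_\varsigma$ is bounded by $\pi/\tau$ and is $2\pi^2/\tau^2$-Lipschitz. In the coordinates $(\xi,\bar wt)$, the gradient of $\phi_\varsigma$ therefore has norm at most $G\sqrt{4+\pi^2}\le L$. Its Lipschitz constant is at most $(\pi+2\pi^2)G/(\bar w\tau)\le M$.

b) Use (13) with uniform signs $\omega_k=\pm1$. Then $\mathbb E[u(t)\xi(t)]=0$, so
$$\mathbb E\,z_0(t_N)\to\mu/\alpha\qquad\text{as }N\to\infty. \tag{15}$$
For $j\ge1$, the value $z_j(t_N)$ is a vanishing deterministic term plus
$$S_j=\sum_kc_{jk}\omega_k,\qquad c_{jk}=G\int_{t_k}^{t_{k+1}}\exp\big(-\alpha(t_N-t)\big)\chi_j(t)\Lambda(t)\,dt.$$

Take $N$ large. The window $[t_N-2/\alpha,t_N]$ contains a complete block of $\chi_j$, and $\chi_j\ge1/2$ on the middle half of that block. Since $\tau\ge8\Delta t$, this half contains at least $\tau/(2\Delta t)-2\ge\tau/(4\Delta t)$ complete sampling intervals. For each of them,
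$$c_{jk}\ge\tfrac1{16}\exp(-2)\,G\bar w\Delta t^2\ge\tfrac1{120}G\bar w\Delta t^2.$$

A weighted sum of independent signs satisfies $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$. Hölder's inequality then gives the Khintchine bound
$$\mathbb E|S_j|\ge\Big(\tfrac13\sum_kc_{jk}^2\Big)^{1/2}\ge\frac{G\bar w\sqrt\tau\,\Delta t^{3/2}}{240\sqrt3}. \tag{16}$$
Now $G\bar w=L\eta/12$, $d\sqrt\tau=\sqrt{d/\alpha}$ and $\ln p\le1.4\,d$. Summing over $j$ gives
$$\sum_j\mathbb E|S_j|\ge\frac{L\eta\sqrt{\alpha\ln p}\;\Delta t^{3/2}}{6000\,\alpha}.$$
By (14) and (15), $z_0(t_N)-\sum_{j\ge1}|z_j(t_N)|$ has negative expectation for large $N$. Some sequence of signs therefore makes it negative. ∎

For this plant and $\alpha\Delta t\log_2p\le1/8$, formula (8) gives $\mu_0\le20L\eta\sqrt{\alpha\ln p}\,\Delta t^{3/2}$. Theorems 1 and 3 thus agree up to an absolute factor.

For larger $p$, still with $\alpha\Delta t\le1/8$, use the construction with $d=\lfloor1/(8\alpha\Delta t)\rfloor$ and repeat barriers. It requires a margin of order $L\eta\Delta t$, which (3) supplies. So, for $\alpha\Delta t\le1/8$ and plants with the constants in part a), the worst-case margin is within absolute factors of
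$$L\eta\Delta t\,\min\big\{1,\sqrt{\alpha\Delta t\ln p}\big\}.$$

*A three-state example.* With two barriers, no time dependence is needed. Take $|u|,|w|\le1$, $\Delta t\le1/8$ and
$$\dot\xi=-\xi+w,\qquad\dot z_0=-z_0+\mu+u\xi,\qquad\dot z_1=-z_1+\xi,\qquad h_\pm=z_0\pm z_1.$$
Here $\alpha=1$, $L=2$, $M=0$ and $\eta=3$, so Theorem 1 applies when $\mu\ge20\Delta t^{3/2}$. In the proof above, with $\chi_1\equiv1$, we have
$$\lim_{N\to\infty}\sum_kc_{1k}^2\ge\frac{(\Delta t^2/8)^2}{\exp(2\Delta t)-1}\ge\frac{\Delta t^3}{146}.$$
By the first inequality in (16), no initial state can be kept safe when $\mu<\Delta t^{3/2}/21$.

*The corners must be removed.* Start this example at the origin and apply (13) once. Then $\mathbb Ez_0(\Delta t)\le\mu\Delta t$, while $|z_1(\Delta t)|\ge\Delta t^2/10$. Invariance of all of $\mathcal C$ therefore requires $\mu\ge\Delta t/10$.

*Lipschitz data are not enough.* Keep the same $\xi$, and take $h=z$ with $\dot z=-z+\mu+u\xi-|\xi|$. The margin is again $\mu$. Under (13), the time average of $\mathbb Ez$ tends to $\mu-\Delta t/8$. So no initial state can be kept safe when $\mu<\Delta t/8$.

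### C. The Corridor Cannot Be Made Tighter

**Theorem 4.** *For each $\ell\ge1$ there is $c_\ell>0$ with the following property. For all $\alpha,L,\eta>0$ and $\gamma\ge0$, there is a bilinear plant that satisfies Assumptions 1 and 2 with $q=2$ and $M=0$. On this plant, if $\alpha\Delta t\le1$, then for every sampled-data controller, initial state in $\mathcal X$ and time $t^\circ$, some disturbance gives $\|e(t)\|\ge c_\ell\rho_*$ at a time $t\ge t^\circ$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and write $\xi^*$ for the complex conjugate. Take (12) with $\tau=1/\alpha$, put $G=L/2$, and let
$$(D+\alpha)^\ell e=\Phi:=G(\xi+u_1\xi^*)+u_2,\qquad|u_1|\le1,\quad|u_2|\le\gamma.$$
The variables $z_j=(D+\alpha)^je$, $j<\ell$, have the invariant set $|z_j|\le\alpha^{j-\ell}(2G\bar w/\alpha+\gamma)$. The map $\Phi$ is real-affine and $L$-Lipschitz in $\xi$. For $\xi\ne0$, the choice $u_1=-\xi/\xi^*$ cancels the first term, so Assumption 2 holds.

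Use (13) with $\omega_k$ uniform on $\{\pm1,\pm\mathrm i\}$. All intervals considered below lie after both $t^\circ$ and the start of (13).

Let $K\ge0$ be a bounded deterministic weight supported on finitely many sampling intervals. Then
$$Y:=G\int K\,(\xi+u_1\xi^*)\,dt=\sum_k(a_k\omega_k+b_k\omega_k^*),\qquad a_k=G\int_{t_k}^{t_{k+1}}K\Lambda\,dt,$$
where $b_k$ depends only on earlier $\omega_i$. The summands are martingale differences, and $\mathbb E\omega_k^2=0$. Hence
$$\mathbb E|Y|^2=\sum_k\big(a_k^2+\mathbb E|b_k|^2\big)\ge\sum_ka_k^2. \tag{17}$$
Put $\nu=\exp(-\ell)/(96\sqrt\ell)$ and $n=\lfloor\nu^2T/\Delta t\rfloor$.

*Case $n=0$.* Variation of constants over one interval gives $e(t_{k+1})=e^\circ+Y$. Here $e^\circ$ depends only on earlier $\omega_i$, and
$$K(t_{k+1}-\zeta)=\exp(-\alpha\zeta)\frac{\zeta^{\ell-1}}{(\ell-1)!},\qquad0\le\zeta\le\Delta t.$$
As $Y$ has conditional mean zero, (17) gives $\mathbb E|e(t_{k+1})|^2\ge a_k^2$. Since $\alpha\Delta t\le1$, the number $a_k$ is at least $L\eta\Delta t^{\ell+1}$ times a positive constant depending only on $\ell$. This proves the claim, because $T<\Delta t/\nu^2$.

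*Case $n\ge1$.* Now $T>\Delta t$, so (10) gives $T\le1/\alpha$ and
$$\gamma\le L\eta\Delta t\sqrt{\Delta t/T}\le\nu L\eta\Delta t/\sqrt n. \tag{18}$$
Let $H=n\Delta t$, so that $\nu^2T/2\le H\le1/\alpha$. Every absolutely continuous $F$ satisfies
$$F(t)-\exp(-\alpha H)F(t-H)=\int_0^H\exp(-\alpha\zeta)\,\big((D+\alpha)F\big)(t-\zeta)\,d\zeta.$$
Applying this identity $\ell$ times gives, for large $N$,
$$\sum_{j=0}^\ell\binom\ell j\big(-\exp(-\alpha H)\big)^je(t_N-jH)=\int_0^{\ell H}\exp(-\alpha\zeta)\,B(\zeta)\,\Phi(t_N-\zeta)\,d\zeta. \tag{19}$$
Here $B$ is the $\ell$-fold convolution of the indicator of $[0,H]$, and $\int B=H^\ell$.

The input $u_2$ contributes at most $\gamma H^\ell$ to the modulus of the right side. The rest is $Y$, with $K(t_N-\zeta)=\exp(-\alpha\zeta)B(\zeta)$.

Since $H$ is a multiple of the period of $\Lambda$, the convolution $B*\Lambda$ is the constant $H^\ell\bar w\Delta t/8$. Hence $\sum_ka_k\ge\exp(-\ell)\,G\bar w\Delta t\,H^\ell/8$. This sum has $\ell n$ terms, and $G\bar w=L\eta/6$. By (17) and the Cauchy–Schwarz inequality, some realization has
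$$|Y|\ge2\nu L\eta\Delta t\,H^\ell/\sqrt n.$$
For that realization, (18) and (19) give
$$2^\ell\max_j|e(t_N-jH)|\ge\nu L\eta\Delta t\,H^\ell/\sqrt n=\nu L\eta\,\Delta t^{3/2}H^{\ell-1/2}.$$
The claim follows from $H\ge\nu^2T/2$. ∎

## VI. Conclusion

For several smooth barriers, the first-order margin of [1] can be lowered to order $\sqrt{\alpha\ln p}\,\Delta t^{3/2}$ by rounding the corners of the safe set. The controller remains convex and is triggered only near the boundary. With an exact disturbance term, no sampled-data controller achieves a better order in the worst case. The same method gives the worst-case corridor radius (10) for planar outputs under Assumption 2.

We have not optimized the constants, and particular plants may need less than the worst case. Theorem 1 allows the norm bound on the disturbance used in [1], but Theorem 3 does not, since that bound can conceal additional slack. Our lower bounds also leave open what can be done by controllers that monitor the state between samples.
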